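# HOW FAST CAN THE ENVELOPE SHRINK? THE CONSISTENCY THRESHOLD OF THE EMPIRICAL ENVELOPE MLE

Claude

*Autonomous unpublished manuscript*

**Summary**

The empirical envelope MLE of Zhou (2001) estimates a two-sample shift by imposing $F(t)=G(t+\theta)$ only on a discrete set of points, which becomes dense as the total sample size $N$ grows. We find how fast this may happen. Take samples of comparable size, a Lipschitz density with square integrable derivative and finite mean, and $k\to\infty$ equally spaced points per unit length. A maximizer chosen uniformly at random is then consistent if and only if $k\le N^{2+o(1)}$. The whole set of maximizers converges if $k\le N^2\exp\{o(\sqrt{\log N})\}$, and $o(\sqrt{\log N})$ cannot be replaced by any positive multiple of $\sqrt{\log N}$.

We obtain limit laws on both sides of the threshold. For densities with a Lipschitz logarithm and all moments finite, we also show that no placement of the points with spacing at most $N^{-2-\varepsilon}$ makes the random maximizer consistent.

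AMS Subject Classification: Primary 62G20; secondary 62G05, 60G70.

Key Words and Phrases: Empirical Likelihood, Location Shift, Many Constraints, Coincidences, Scan Statistic.

## 1. Introduction

In the two-sample location model with a continuous distribution, the nonparametric likelihood is maximized at every difference between an observation of one sample and an observation of the other. Zhou (2001) repairs this by imposing the model only at selected points. He proposes to add points as the sample size $N$ grows, in analogy with the method of sieves (Grenander 1981), and derives asymptotic results for a fixed number of smooth constraints. If points are added too quickly, the original failure must return. We determine when it does.

General consistency theorems for empirical likelihood with many exact constraints allow $o(N^{1/2})$ of them; see Donald, Imbens and Newey (2003) and Chang, Chen and Chen (2015, Theorem 1). Peng and Schick (2018) develop a local theory that covers discontinuous constraints. Chang, Tang and Wu (2018) allow more constraints than observations, but relax them by penalizing the Lagrange multiplier. None of these results locates the breakdown of the envelope MLE.

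For $k$ equally spaced points per unit length and a density as in the Summary, we show that the breakdown occurs at $k=N^{2+o(1)}$ (Theorem 4). The consistent range includes sequences with $k/N^2\to\infty$. For these the true parameter *minimizes* the likelihood with probability tending to one, and yet the estimator converges to it. For $k=N^{a+o(1)}$ with $1<a\le2$ the estimator is asymptotically normal at an explicit rate (Theorem 3). Past the threshold its limit densities are normalized powers of the density of one pairwise difference, or mixtures of two consecutive powers (Theorem 2). Theorem 1 gives the lower bound for arbitrary points, under a stronger condition on the density.

The closest earlier results concern independent observations. Diaconis and Freedman (1982) obtain a normal limit for the mode of a noisy histogram by extreme value methods. Penrose (2002) shows that sparse scan statistics concentrate on two integers. Paninski (2008) uses coincidences to test uniformity on $o(N^2)$ cells. Our likelihood is approximately a scan statistic of the pairwise differences, so we must control both their dependence and the error of this approximation.

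## 2. The Location Problem, and the Envelope Likelihood

Let $X_1,\dots,X_n$ be i.i.d. with density $f(t)$, and independently let $Y_1,\dots,Y_m$ be i.i.d. with density $f(t-\theta_0)$. Put $N=n+m$. Throughout, $n/N$ stays in a compact subset of $(0,1)$. In proofs we take $\theta_0=0$. The letters $c,C$ denote positive constants, and "w.h.p." means with probability tending to one.

Given increasing points $t_g$ with no finite accumulation point, the constraints are
$$F(t_g)=G(t_g+\theta)\qquad\text{for all } g. \tag{1}$$
Let $\log Lik(\theta)$ be the maximum of $\sum_i\log F\{X_i\}+\sum_l\log G\{Y_l\}$ over all distributions satisfying (1). Mass may be placed off the data. This is necessary when a cell $I_g=(t_{g-1},t_g]$ receives observations from only one sample, and it is the convention under which the unrelaxed likelihood has the $nm$ maximizers noted by Zhou.

Let $A_g$ count the $X_i$ in $I_g$, and let $B_g(\theta)$ count the $Y_l-\theta$ in $I_g$.

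**Lemma 1** *Almost surely, $\log Lik(\theta)=-N\log N+(2\log2)S(\theta)$, where*
$$S(\theta)=\sum_g\varphi(A_g,B_g(\theta)),\qquad \varphi(A,B)=\frac{(A+B)\log(A+B)-A\log A-B\log B}{2\log 2}.$$

PROOF: By (1), $F$ and $G(\cdot+\theta)$ give a common mass $\pi_g$ to $I_g$. It is best shared equally among the observations in the cell, which gives $\sum_g\{A_g\log(\pi_g/A_g)+B_g\log(\pi_g/B_g)\}$. This is maximal at $\pi_g=(A_g+B_g)/N$. ◇

Taking mixed differences, we have
$$\varphi(A,B)=\sum_{x=0}^{A-1}\sum_{y=0}^{B-1}d(x+y),\qquad d(x)=\frac1{2\log2}\int_0^1\!\!\int_0^1\frac{ds\,dt}{x+s+t}. \tag{2}$$
Here $d(0)=1$ and $1/(2x+2)\le d(x)\le\min\{1,2/(x+1)\}$. In particular, adding observations cannot decrease $S$.

When the cells containing the $X_i$ are bounded, the set $\hat\Theta$ of maximizers is a finite union of bounded intervals. We define the **envelope MLE** $\hat\theta$ as a point drawn uniformly from $\hat\Theta$. If $\hat\theta$ is inconsistent, then $\hat\Theta$ does not shrink to $\theta_0$. The likelihood ratio statistic is
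$$T_1=4\log2\,\{S(\hat\theta)-S(\theta_0)\}.$$

### 2.1 Reformulation in terms of coincidences

Suppose that $f$ is bounded and that every cell containing an $X_i$ has length at most $h$. Let $W_{il}$ be the interval of $\theta$ for which $Y_l-\theta$ lies in the cell of $X_i$. A *matching* $\alpha$ is a nonempty set of pairs $(i,l)$ with distinct $i$'s and distinct $l$'s. We call it a *cluster* if $W_\alpha=\bigcap_{(i,l)\in\alpha}W_{il}$ is nonempty. The differences $Y_l-X_i$ in a cluster agree within $2h$, so for fixed $j$,
$$E\,\#\{\text{clusters of size } j+1\}=O(N^{2j+2}h^j). \tag{3}$$

If $N^2h\to0$, then w.h.p. the observations within each sample are more than $4h$ apart. In that case $S(\theta)$ counts the intervals $W_{il}$ containing $\theta$, and $\hat\Theta$ is the disjoint union of the $W_\alpha$ over the largest clusters.

## 3. Generality of the Breakdown

**Theorem 1** *Suppose that $\log f$ is Lipschitz and that $f$ has moments of all orders. Let the points $t_g$ be arbitrary, possibly depending on the $X$ sample. Suppose that every cell containing an $X_i$ has length at most $N^{-2-\varepsilon}$, where $\varepsilon>0$. Then there is $C=C(f,\varepsilon)$ such that*
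$$\limsup P(|\hat\theta-\theta_0|\le\delta)\le C\delta,\qquad 0<\delta\le1 .$$

PROOF: We show that the winning cluster can be moved at a bounded cost in probability. Assume $\varepsilon\le1$, and put $h=N^{-2-\varepsilon}$, $j_0=\lceil3/\varepsilon\rceil$ and $\gamma=\varepsilon/4$. Let $\ell$ be the Lipschitz constant of $\log f$.

Let $p(Y,\alpha)$ be the probability distribution on the largest clusters that is proportional to $|W_\alpha|$. W.h.p. $\hat\theta\in W_{\alpha^*}$, where $\alpha^*$ is drawn from $p$. By (3), $P(|\alpha^*|>j_0)=O(1/N)$, so $E|\alpha^*|=O(1)$. When the largest clusters have size one, their weights do not depend on $Y$. This case therefore contributes at most $2(\delta+h)\sup f$ to the probability in question.

Let $\mathcal D$ be the set of $y$ such that, when $y$ is added to the $Y$ sample, a cluster containing $y$ is drawn with probability above $1/2$. The following hold w.h.p.

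(a) *$\int_{\mathcal D}f\le N^{\gamma/2-1}$.* By exchangeability, an additional observation belongs to the drawn cluster with probability $O(1/N)$. Hence $E\int_{\mathcal D}f=O(1/N)$.

(b) *Any two $Y$'s lie together in at most $3j_0$ clusters of size two.* Otherwise more than $3j_0$ differences $X_i-X_{i'}$ agree within $4h$. When the $X$'s are more than $4h$ apart, each index occurs in at most two of these pairs, so $j_0+1$ of the pairs are disjoint. This has probability $O(N^{2j_0+2}h^{j_0})$.

(c) *If $Y_l$ belongs to a cluster of size at least two whose interval meets $[-1,1]$, then $f(Y_l)\ge N^{\gamma-1}$.* The partner of $Y_l$ is within distance 2 of it. So the expected number of offending clusters of size two is at most
$$CN^4h\int_{\{f<N^{\gamma-1}\}}f^2\le CN^{3\gamma-\varepsilon}\int f^{\gamma}\to0 .$$
The last integral is finite by the moment condition and Hölder's inequality.

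Assume (a)–(c), and that no cluster has size above $j_0$. Let $\alpha$ be a largest cluster with $|\alpha|\ge2$ and with $W_\alpha$ meeting $[-\delta,\delta]$. For $u\in[0,1]$, form $Y^{\alpha,u}$ by adding $u$ to the $Y$'s in $\alpha$.

Discard those $u$ for which two moved $Y$'s and an unmoved $Y$ lie in a common cluster. By (b) they have measure at most $6j_0^3nmh\to0$. Also discard those $u$ for which a moved $Y$ lands in $\mathcal D$. By (a) and (c) they have measure at most $j_0e^{\ell}N^{-\gamma/2}\to0$.

For a remaining $u$, consider the clusters of $Y^{\alpha,u}$. Those whose $Y$'s are all moved or all unmoved are clusters of $Y$, with the same lengths. Each of the others contains exactly one moved point $y\notin\mathcal D$. For each such $y$ they have size at most $|\alpha|$, and those of size $|\alpha|$ have total length at most that of the largest clusters of $Y$. Hence
$$p(Y^{\alpha,u},\alpha)\ge p(Y,\alpha)/(j_0+1).$$

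The law of $Y^{\alpha,u}$ has density at most $e^{j_0\ell}$ with respect to that of $Y$. Clusters of size at least two therefore contribute at most $o(1)$ plus
$$2(j_0+1)e^{j_0\ell}\int_0^1E\sum_\alpha p(Y,\alpha)\,1\{W_\alpha\subset u+[-\delta-h,\delta+h]\}\,du\le4(j_0+1)e^{j_0\ell}(\delta+h).\quad\diamond$$

## 4. Large Sample Results for Equally Spaced Points

From now on $t_g=gh$, $g\in\mathbb Z$, with $k=1/h\to\infty$. We assume

**(A)** $f$ is Lipschitz, $\int f'^2<\infty$, and $\int|x|f(x)\,dx<\infty$.

The densities of Theorem 1 satisfy (A). Define
$$\rho(t)=\int f(x)f(x+t)\,dx,\qquad \omega(t)=1-\frac{\rho(t)}{\rho(0)},\qquad\kappa=\frac{\int f'^2}{\int f^2},\qquad\mu=nmh\rho(0).$$
Thus $\rho$ is the density of $Y_1-X_1-\theta_0$. Since $\rho(0)-\rho(t)=\frac12\|f(\cdot+t)-f\|_2^2$, we have $\omega(t)\sim\kappa t^2/2$ as $t\to0$, and $c\min(t^2,1)\le\omega(t)\le\kappa t^2/2$ for all $t$.

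### 4.1 Past the threshold

Put
$$\rho_j=\rho^j\Big/\!\int\rho^j,\qquad \lambda_j=\frac{(nm)^jh^{j-1}}{(j-1)!}\int\rho^j .$$

**Theorem 2** *Assume (A). Suppose that $\lambda_j\to\infty$ and $\lambda_{j+1}\to\lambda\in[0,\infty)$ for some $j\ge1$. Then $\hat\theta-\theta_0$ converges in distribution to the law with density*
$$e^{-\lambda}\rho_j+(1-e^{-\lambda})\rho_{j+1}.$$
*The statistic $T_1/(4\log2)$ equals $j$ or $j+1$ with limiting probabilities $e^{-\lambda}$ and $1-e^{-\lambda}$.*

PROOF: Since $\lambda_{j+1}/\lambda_j\asymp\mu$, we have $\mu\to0$. So Section 2.1 applies, and w.h.p. $S(0)=0$ and no cluster has size $j+2$. Write $W_{il}=[D_{il},D_{il}+h)$, where $D_{il}$ is $Y_l$ minus the right endpoint of the cell of $X_i$. The density of $D_{il}$ tends to $\rho$ uniformly and in $L^1$. Given either observation of the pair, $D_{il}$ falls in any interval of length $2h$ with probability $O(h)$.

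*Clusters of size $j$.* For an interval $U$, let $\Lambda(U)=\sum_{|\alpha|=j}|W_\alpha\cap U|$. Then
$$E\Lambda(U)=\frac{(nmh)^j}{j!}\Big\{\int_U\rho^j+o(1)\Big\}.$$
Condition on the observations in $\alpha$. Classify the matchings $\beta$ that share an observation with $\alpha$ by the number $s$ of their pairs containing a new observation. Their total conditional expected length is at most
$$CN^{2j-1}h^j+C\sum_{s<j}N^{2s}h^{s+1}=o(\mu^j),$$
because $\mu^j/h\asymp\lambda_j\to\infty$. Hence $\operatorname{Var}\Lambda(U)=o(\mu^{2j})$, and $\Lambda(U)/\Lambda(\mathbb R)\to\int_U\rho_j$ in probability.

*Clusters of size $j+1$.* Mark each by the left endpoint of $W_\alpha$ and by $1-|W_\alpha|/h$. From the joint density of the maximum and the range, the mean measure of the marks tends to $\lambda\rho_{j+1}(t)\,dt\cdot jx^{j-1}dx$ on $\mathbb R\times(0,1)$.

We use the Chen–Stein bound (Arratia, Goldstein and Gordon 1989, Theorem 2). If each of a family of indicators is independent of those outside its neighbourhood, the family is within $4(b_1+b_2)$ in total variation of independent Poisson variables with the same means. Here $b_1$ sums the products of probabilities over neighbours, and $b_2$ sums the joint probabilities over distinct neighbours.

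Let neighbours be matchings that share an observation. Then $b_1=O(1/N)$. With $s$ as above, the terms of $b_2$ with $1\le s\le j$ total $O(\mu)$, and those with $s=j+1$ total $O(1/N)$. If $s=0$, two different clusters use the same observations. Their $D$'s have the same sum, so they all agree within $2h$, and two of the $X$'s are within $3h$. These terms total $O(h)$. Applying the bound to marks in finitely many rectangles shows that the marks converge to a Poisson process.

With limiting probability $e^{-\lambda}$ there is no cluster of size $j+1$, and $\hat\theta$ has conditional law $\Lambda/\Lambda(\mathbb R)$. Otherwise such a cluster is drawn in proportion to its length. Lengths and locations are independent in the limit, so its location has limiting density $\rho_{j+1}$. ◇

### 4.2 Up to the threshold

Suppose $\log k/\log N\to a\in(1,2]$. Define $r=r_N>0$ by
$$H(r)=\frac{5a-2}{4}\log N,\qquad H(x)=\int_0^x\log(1+t/\mu)\,dt. \tag{4}$$
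By concavity of the integrand, $\gamma H(x)\le H(\gamma x)\le\gamma^2H(x)$ for $\gamma\ge1$, and $H(x)\asymp x\log(1+x/\mu)$. It follows that
$$r\to\infty,\qquad r=N^{(2-a)/2+o(1)},\qquad r\log(1+r/\mu)\asymp\log N,\qquad\mu=o(r^2). \tag{5}$$
When $a<2$ we have $r\sim\{(5a-2)\mu\log N/2\}^{1/2}$.

**Theorem 3** *Assume (A) and $\log k/\log N\to a\in(1,2]$. Then*
$$\sqrt{\kappa r}\,(\hat\theta-\theta_0)\xrightarrow{\mathcal D}\mathcal N(0,1),\qquad T_1/r\xrightarrow{P}4\log 2 .$$

The proof needs four lemmas. The first is a form of the rearrangement inequality of Lorentz (1953). For a bounded function $K$ on $[0,\sup f]^2$, put
$$M_K(\theta)=\int\Big\{\int_0^{f(x)}\!\!\int_0^{f(x+\theta)}K(s,t)\,dt\,ds\Big\}dx.$$

**Lemma 2** *$(\inf K)\,\rho(0)\omega(\theta)\le M_K(0)-M_K(\theta)\le(\sup K)\,\rho(0)\omega(\theta)$.*

PROOF: Let $U_s=\{f>s\}$. The difference is the integral of $K$ against $|U_s\cap U_t|-|U_s\cap(U_t-\theta)|$. This weight is nonnegative because the level sets are nested. Taking $K=1$ gives its integral. ◇

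*Poisson samples.* The constructions in this paragraph and the next apply for every $a\le2$. Put $\eta=N^{-1/2}\log N$, $n'=(1-\eta)n$ and $m'=(1-\eta)m$. Extend both samples to infinite sequences. The *small* samples are initial segments of independent Poisson lengths with means $n'$ and $m'$. The *large* samples have further independent Poisson numbers of terms, with means $2\eta n$ and $2\eta m$. Superscripts $-$ and $+$ refer to these. W.h.p. the actual samples lie between them, so $S^-\le S\le S^+$.

Since the mean is finite, w.h.p. all observations lie in $[-N/3,N/3]$, and $S^+$ vanishes outside $[-N,N]$. The jump points $Y_l-gh$ of the counts are w.h.p. more than $N^{-10}$ apart, since the remaining failure probability is $O(N^2\cdot(N/h)\cdot N^{-10})$. So uniform bounds on functions of the counts need only be checked on *the grid* $N^{-10}\mathbb Z\cap[-N-1,N+1]$.

*Blocks.* Return to $1<a\le2$, and fix an integer $L\ge2$. Call cell $g$ *isolated* if $A_g^-=1$ and $A^-_{g'}=0$ for $0<|g'-g|\le L$. Put
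$$Z(\theta)=\sum_{g\text{ isolated}}B_g^-(\theta),\qquad \mu_0=n'm'h\int f^2e^{-(2L+1)n'hf}=\mu\{1+O(\eta+Nh)\}.$$
For an offset $g_0\in\{0,\dots,L-1\}$, let $x_b=(bL+g_0)h$. The *blocks* are the intervals $J_b=[x_b+h,x_{b+1})$ that meet $[-N,N]$.

Given the $X$'s, the differences $Y_l-t_g$ from the small sample, with $g$ isolated, form a Poisson process on $\Delta_b=(x_b,x_{b+1}]$. This holds because the sets $t_g+\Delta_b$ are disjoint. For $\theta\in J_b$, $Z(\theta)$ counts the points of this process in $(\theta-h,\theta]$.

To break ties, take an independent unit rate Poisson process $\Xi$ of points $(\theta,\tau)\in\mathbb R\times(0,\infty)$. Realize $\hat\theta$ as the location of its lowest point above $\hat\Theta$. Put
$$V_b=\max\{Z(\theta)+e^{-\tau}:(\theta,\tau)\in\Xi,\ \theta\in J_b\},\qquad p_b(v)=P(V_b>v\mid X).$$
For an integer $u$, we have $V_b>u$ exactly when $\max_{J_b}Z\ge u$.

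Let $q(s,v)$ be the value that $p_b(v)$ would have if the differences had constant intensity $s\mu_0/h$. It is increasing in $s$, and continuous and strictly decreasing in $v>0$.

**Lemma 3** *Let $v=\mu_0+x$ with $x\asymp r$. Then:*

*(i) $\log q(1,v)=-H(x)+o(\log N)$.*

*(ii) $q(e^y,v)=q(1,v)e^{xy+o(1)}$ uniformly for $y=O(1/r)$.*

*(iii) For large $N$, $q(e^y,v)\le q(1,v)e^{xy/2}$ for all $y\le0$.*

*(iv) $q(1,v\pm w)\sim q(1,v)$ if $w\to\infty$ and $w=o(\mu/r)$.*

PROOF: See appendix. ◇

Call a sequence of levels $v$ *critical* if $v-\mu_0\sim r$. Put
$$\zeta(v)=\frac{q(1,v)}{Lh}\sqrt{\frac{2\pi}{\kappa r}}=q(1,v)\,N^{(5a-2)/4+o(1)}.$$
By Lemma 3(i), $\zeta(v)=N^{o(1)}$ at critical levels. For the same reason, the solution $v_z$ of $\zeta(v_z)=z$ is critical for each fixed $z>0$.

**Lemma 4** *The following hold on an event determined by the $X$'s whose probability tends to one.*

*(i) Let $v$ be critical, $u\in(-\infty,\infty]$ and $t>0$. With $\Phi$ the standard normal distribution function, and for some $c_t>0$,*
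$$\sum_{x_b\le u/\sqrt{\kappa r}}p_b(v)=\zeta(v)\{\Phi(u)+o(1)\},\qquad\sum_{|x_b|>t}p_b(v)\le\zeta(v)e^{-c_tr}.$$

*(ii) Assign to each block in some collection a level $v(b)$, equal to one of two critical levels. If $a<2$, suppose that $\zeta$ is bounded at these levels. Then*
$$P(V_b\le v(b)\text{ for all these } b\mid X)=\exp\Big\{-\sum_b p_b(v(b))\Big\}+o(1).$$

PROOF: See appendix. ◇

When $a<2$, put $w=\sqrt\mu\,N^{-\min(a-1,2-a)/4}$. This satisfies the conditions of Lemma 3(iv).

**Lemma 5** *(i) If $a<2$, there are constants $R_N$ such that w.h.p.*
$$|S(\theta)-R_N-Z(\theta)|\le w\qquad\text{for }|\theta|\le r^{-1/2}\log N,$$
$$\max\{S(\theta)-R_N,\,Z(\theta)\}\le\mu_0\{1-\omega(\theta)/4\}\qquad\text{for } r^{-1/2}\log N<|\theta|\le N+1 .$$

*(ii) If $a=2$ and $v$ is critical, then w.h.p. $|S-Z|\le80$ everywhere, and $S=Z$ on every block with $V_b>v-100$. In this case put $R_N=0$.*

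*In both cases $S(0)-R_N=\mu_0+o_p(r)$.*

PROOF: See appendix. ◇

PROOF OF THEOREM 3: The gaps between blocks are disjoint for different offsets. So we can choose the offset, depending on $N$, such that $\hat\theta$ lies in a block with probability at least $1-1/L-o(1)$.

Fix a real $u$. Let $V'$ and $V''$ be the maxima of $V_b$ over $x_b\le u/\sqrt{\kappa r}$ and over the other blocks. By Lemma 4,
$$P(V'\le v_z,\ V''\le v_{z'})\to\exp\{-z\Phi(u)-z'(1-\Phi(u))\}.$$
Thus $\zeta(V')$ and $\zeta(V'')$ converge to independent exponential variables with rates $\Phi(u)$ and $1-\Phi(u)$. Consequently $P(V'>V'')\to\Phi(u)$ and $\max(V',V'')=\mu_0+r+o_p(r)$.

Suppose that $\hat\theta$ lies in a block. We claim that w.h.p. it lies on the side with the larger maximum. If $a<2$, Lemma 3(iv) gives $|V'-V''|/w\to\infty$ in probability, and the claim follows from Lemma 5(i).

If $a=2$, apply Lemma 5(ii) with $v=v_z$ on the event $\max_bV_b>v_z$, which has limiting probability $1-e^{-z}$. Then $S$ equals the integer $Z$ both on the block of $\hat\theta$ and on the block maximizing $V_b$. By the tie-breaking rule these blocks coincide. Letting $z\to\infty$ proves the claim.

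Lemma 5 also gives $S(\hat\theta)-S(0)=r+o_p(r)$ when $\hat\theta$ lies in a block. Since $h\sqrt r\to0$ and $L$ is arbitrary, both assertions follow. ◇

### 4.3 The two thresholds

**Theorem 4** *Assume (A) and $k\to\infty$.*

*(a) $\hat\theta\to\theta_0$ in probability if and only if $\limsup\log k/\log N\le2$.*

*(b) If $k\le N^2\exp\{o(\sqrt{\log N})\}$, then $\sup_{\theta\in\hat\Theta}|\theta-\theta_0|\to0$ in probability.*

*(c) For every $c_0>0$ there are $t>0$ and a sequence with $\log(k/N^2)\sim c_0\sqrt{\log N}$ such that w.h.p. $\hat\Theta$ meets $[\theta_0+t,\theta_0+2t]$.*

PROOF: By passing to subsequences we may assume that $\log k/\log N\to a\in[0,\infty]$.

*Part (b) for $a\le1$.* Put $b_N=\min(N,N^2h)=N^{1-o(1)}$. By (2), changing one observation changes $S$ by $O(\log N)$. The bounded differences inequality gives $S-ES=O_p(\sqrt N\log^2N)$ uniformly on the grid. Also $ES-ES^-=O(\sqrt N\log^2N)$, again by (2).

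Let $\bar d(s)$ be the mean of $d$ at a Poisson$(s)$ variable. Then
$$\max\{e^{-s},1/(2+2s)\}\le\bar d(s)\le\min(1,2/s).$$
The mean of $\varphi$ at independent Poisson$(s)$ and Poisson$(t)$ variables has mixed derivative $\bar d(s+t)$. Writing $\bar f_\theta$ for the cellwise average of $f(\cdot+\theta)$, we get
$$ES^-(\theta)=n'm'h\int\Big\{\int_0^{\bar f_0(x)}\!\!\int_0^{\bar f_\theta(x)}\bar d(n'hs+m'ht)\,dt\,ds\Big\}dx. \tag{6}$$

The kernel $K=n'm'h\,\bar d(n'hs+m'ht)/b_N$ satisfies $c\le K\le C/\sqrt{st}$ on $(0,\sup f]^2$. By the upper bound and Cauchy–Schwarz,
$$|ES^-(\theta)/b_N-M_K(\theta)|\le C\sup_{\theta'}\|\bar f_{\theta'}-f(\cdot+\theta')\|_1^{1/2}\to0 .$$
By the lower bound and Lemma 2, $S(0)-S(\theta)\ge b_N\{c\,\omega(\theta)-o_p(1)\}$ uniformly on the grid. This proves (b) for $a\le1$.

*Part (b) for $1<a<2$.* This follows from Lemma 5, since $r=o(\mu)$.

*Part (b) for $a=2$.* Take $L=2$ and use both offsets, so that the blocks cover $[-N,N]$. The hypothesis and (5) give $\log(1+r/\mu)=o(\sqrt{\log N})$, and therefore $\log(1+r/\mu)=o(r)$.

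Fix $z$ and let $u=\lfloor v_z\rfloor$. By Lemmas 4 and 5, $\max S\ge u$ with probability at least $1-e^{-z}-o(1)$. Let $\Pi$ be Poisson$(\mu_0)$. Counting the points that have $u-1$ predecessors within distance $h$ gives
$$q(1,u)\le L\mu_0P(\Pi\ge u-1). \tag{7}$$
Also $q(1,v_z)\ge P(\Pi\ge u+1)$, and $P(\Pi\ge i)\le\{1+(i+1)/\mu_0\}P(\Pi\ge i+1)$ for every $i$. Hence
$$\zeta(u)\le zL\mu_0\{1+(u+1)/\mu_0\}^2=e^{o(r)}.$$
By Lemmas 4(i) and 5(ii), w.h.p. $S<u$ outside any fixed neighbourhood of $0$. Now let $z\to\infty$.

*Part (a).* Sufficiency follows from (b) and Theorem 3. If $a>2$, then $\lambda_1\to\infty$ while $\lambda_j\to0$ for large $j$. So Theorem 2 applies along a subsequence, and its limit law has a density.

*Part (c).* Again take $L=2$ and both offsets. Let $u=\lceil2\sqrt{\log N}/c_0\rceil$, and define $h$ by $\mu^{u-1/2}=h\,u!$. Equivalently, $\mu^{u-3/2}=u!/(nm\rho(0))$. Then $\log(1/\mu)\sim c_0\sqrt{\log N}$, so $k$ has the required size. Also $H(u)\sim2\log N$, so $u$ and $u-1$ are critical, and $\mu_0^u\sim\mu^u$.

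By (7), $\zeta(u)\le Cu\sqrt\mu\to0$. Lemmas 4(i) and 5(ii) give $\max S\le u-1$ w.h.p.

For small $t$, the intensity of the differences on the blocks inside $[t,2t]$ is at least $(1-3\kappa t^2)\mu_0/h$, by (10) in the appendix. Considering a single window gives
$$p_b(u-1)\ge c(1-3\kappa t^2)^u\mu^{u-1}/u!=c(1-3\kappa t^2)^uh\mu^{-1/2}.$$
The sum over these blocks tends to infinity if $t$ is small enough. By Lemmas 4(ii) and 5(ii), w.h.p. $S$ attains the value $u-1$ in $[t,2t]$. ◇

**Remark 1:** If $k/N^2\to\infty$, then $ES(\theta_0)\le C\mu\to0$. So w.h.p. $S(\theta_0)=0$, and $\theta_0$ is a global minimizer of the likelihood. For $k=N^2\log N$, say, every maximizer nevertheless converges to $\theta_0$.

**Remark 2:** Our lower bounds concern a random maximizer, and hence the set $\hat\Theta$. A specially chosen summary of $\hat\Theta$ can still be consistent. For example, if $k/N^4\to\infty$, then w.h.p. a median of $\hat\Theta$ is within $h$ of the Hodges–Lehmann estimator.

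**Remark 3:** Consistency is proved only for equal spacing. We make no claim about the limit law when $a\le1$.

## 5. An Example

Let $f$ be normal with variance $\sigma^2$, and let $k=N^a$. Then $\kappa=1/(2\sigma^2)$, and $\rho_j$ is the $\mathcal N(0,2\sigma^2/j)$ density. By Theorems 2 and 3, $\hat\theta$ behaves asymptotically like the difference of two sample means computed from only part of the data.

| Exponent | Equivalent number of observations per sample |
|---|---|
| $1<a<2$ | of order $N^{1-a/2}\sqrt{\log N}$ |
| $a=2$ | $2\log N/\log\log N$ |
| $a>2$, with $a/(a-2)$ not an integer | $\lfloor a/(a-2)\rfloor$ |

For $a>4$ the number is one, and we recover the $nm$ maximizers of the unrelaxed likelihood. Since $4\log2<3.84<8\log2$, the nominal 5% chi-square test based on $T_1$ has limiting size 1 for $1<a<4$, and limiting size 0 for $a>4$.

## Appendix

We use the following consequence of Rosenthal's and Markov's inequalities. Suppose that the variables $\xi_g$ split into a bounded number of families, each consisting of independent variables, and that $\sum_gE|\xi_g|^p\le C_p\sigma^2$ for every $p\ge2$. Then for all fixed $\delta,K>0$,
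$$P\Big(\Big|\sum_g(\xi_g-E\xi_g)\Big|>N^\delta(1+\sigma)\Big)=O(N^{-K}). \tag{8}$$
Such a bound therefore holds simultaneously at all points of the grid.

PROOF OF LEMMA 3. Replacing $\mu$ by $\mu_0$ changes $H$ by a factor $1+o(1)$, so we make this replacement. Put $y_*=\log(v/\mu_0)$. By (5), $xy_*\asymp\log N$ and $\sqrt v=o(x)$. For $y\le y_*$, let $\nu=\mu_0e^y$, $t=y_*-y$, $\psi(y)=\log q(e^y,v)$, and
$$I(y)=vt-v+\nu=H(x)-xy+\mu_0(e^y-1-y).$$

Divide the block into intervals of length $h/K$, where $K=\lceil\log N\rceil$. On each, $Z(\theta)-\nu$ is a sum of three independent terms. One is a centred count on an interval of length $h-h/K$. The other two are compensated Poisson processes on intervals of length $h/K$. Doob's $L^2$ inequality gives
$$E\sup e^{t(Z-\nu)}\le16\exp\{\nu(1+1/K)(e^t-1-t)\}.$$
Now $V_b>v$ implies $\max Z>v-1$, and $\nu(e^t-1-t)\le I(y)$. Hence
$$\psi(y)\le-(1-1/K)I(y)+t+\log(16LK). \tag{9}$$

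For $|y|\le y_*$, consider a single window and sum the Poisson probabilities of the integers in $[v,v+2\sqrt v]$. Stirling's formula gives $\psi(y)\ge-I(y)-4\sqrt v\,y_*-C$. In this range $\mu_0(e^y-1-y)\le(y/y_*)^2xy_*$. So $\psi(y)=-I(y)+o(\log N)$ uniformly for $|y|\le y_*$, which proves (i).

Convexity turns this logarithmic estimate into a ratio estimate. Let $T$ be the number of points in $\Delta_b$. By the Poisson likelihood ratio,
$$\chi(y):=\psi(y)+L\mu_0(e^y-1-y)=\log E_{s=1}\big[e^{y(T-L\mu_0)};\,V_b>v\big]$$
is convex. For $|\epsilon|\le1$ we have shown that
$$\chi(\epsilon y_*)-\chi(0)=xy_*\{\epsilon+O(\epsilon^2)+o(1)\}.$$
Fix $0<\epsilon\le1/2$, and compare $\chi'$ with the chords over $\pm[\epsilon y_*,2\epsilon y_*]$. This gives
$$|\chi'(y)/x-1|\le C\epsilon+o(1)\qquad\text{for }|y|\le\epsilon y_* .$$
Since $1/r=o(y_*)$ and $\mu_0/r^2\to0$, (ii) follows.

For small fixed $\epsilon$ we also get $\psi'\ge\chi'\ge x/2$ on $[-\epsilon y_*,0]$. For $y\le-\epsilon y_*$, (9) and (i) give
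$$\psi(y)-\psi(0)\le-(1-o(1))x|y|+o(\log N)\le xy/2 .$$
This proves (iii).

For (iv), superpose an independent Poisson process of intensity $4w/h$. W.h.p. it puts at least $w$ points in each of the $2L$ consecutive intervals of length $h/2$ that make up $\Delta_b$, and hence in every window. By independence,
$$q(1+4w/\mu_0,v)\ge(1-o(1))\,q(1,v-w).$$
The left side is asymptotic to $q(1,v)$ by (ii). Since $w=o(r)$, the same argument applies with $v+w$ in place of $v$. ◇

PROOF OF LEMMA 4. Write the conditional intensity of the differences as $s(t)\mu_0/h$, so that
$$s(t)=\frac{m'h}{\mu_0}\sum_{g\text{ isolated}}f(t_g+t).$$
Put $\gamma=(2L+1)n'h$ and $K_1(x,y)=(1-\gamma x)e^{-\gamma x}=1+O(Nh)$. Since $f$ is Lipschitz,
$$\mu_0Es(t)=n'm'h\{M_{K_1}(t)+O(h)\},\qquad \mu_0=n'm'hM_{K_1}(0).$$
W.h.p. $s$ has bounded integral and bounded Lipschitz constant. By (8), $s-Es=O(N^{-1/2+\delta})=o(1/r)$ w.h.p., for small $\delta$. So Lemma 2 gives, w.h.p. and uniformly for $|t|\le N+2$,
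$$s(t)=1-(1+o(1))\,\omega(t)+o(1/r). \tag{10}$$

(i) By monotonicity, $p_b(v)$ lies between the values of $q(\cdot,v)$ at the infimum and the supremum of $s$ over $\Delta_b$. Call the supremum $s_b$. For $x_b=O(r^{-1/2})$, Lemma 3(ii) gives
$$p_b(v)=q(1,v)\exp\{-\kappa rx_b^2/2+o(1)\}.$$
For all blocks, Lemma 3(ii) and (iii) give $p_b(v)\le Cq(1,v)s_b^{r/3}$. The factor $s_b^{r/3}$ is at most $Ce^{-crx_b^2}$ when $|x_b|\le1$. When $|x_b|>t$ it is at most $s_be^{-cr}$, with $c$ depending on $t$. Finally, $\sum_bLhs_b\le\int s+CNh=O(1)$. Summing over the blocks proves (i).

(ii) Write $E_b=\{V_b>v(b)\}$ and work conditionally on the $X$'s. Increasing functions of a Poisson process are nonnegatively correlated (the Harris–FKG inequality; Last and Penrose 2018, Theorem 20.4). As in Newman (1980), this gives
$$0\le P\Big(\bigcap E_b^c\Big)-\prod P(E_b^c)\le\sum_{b<b'}\operatorname{Cov}(1_{E_b},1_{E_{b'}}). \tag{11}$$
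Indeed, $\sum1_{E_b}-1_{\cup E_b}$ is increasing for every subfamily, and (11) follows by induction. Since $\max_b P(E_b)\to0$, it remains to show that the covariance sum tends to zero.

The variable $V_b$ uses only the $Y$'s in $U_b=\bigcup_{g\text{ isolated}}(t_g+\Delta_b)$. By (8), w.h.p. there are at most $N^\delta(1+\mu)$ pairs of occupied $X$ cells at every nonzero lag. For $b\ne b'$, only $2L-1$ nonzero lags contribute to $U_b\cap U_{b'}$. So the number of $Y$'s shared by the two blocks is Poisson with mean at most
$$\sigma^2=CN^{1+\delta}h(1+\mu).$$
The unshared $Y$'s and the points of $\Xi$ are independent for the two blocks.

Suppose $a<2$. On either block, the centred contribution of the shared points to $Z(\theta)$ is an increment of a compensated Poisson process with total mean at most $\sigma^2$. For small $\delta$, $(1+\sigma)/w$ is polynomially small. By Doob's $L^p$ inequality this contribution is uniformly at most $w$ in absolute value, except with probability $O(N^{-20})$. Replacing the shared contributions by their means makes the two maxima independent. Hence
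$$P(E_b\cap E_{b'})\le p_b(v(b)-2w)\,p_{b'}(v(b')-2w)+O(N^{-20}).$$
There are $O(N^4)$ blocks, so the covariance sum is at most
$$\Big\{\sum p_b(v(b)-2w)\Big\}^2-\Big\{\sum p_b(v(b))\Big\}^2+o(1).$$
This tends to zero by (i) and Lemma 3(iv).

Suppose $a=2$. Then $\sigma^2\le N^{-0.9}$ for small $\delta$, and each shared point raises $V_b$ by at most one. Separate the cases of no shared points, one to nine, and at least ten. This gives
$$\operatorname{Cov}(1_{E_b},1_{E_{b'}})\le\sigma^2p_b(v(b)-9)\,p_{b'}(v(b')-9)+\sigma^{20}.$$
By (i), the sum is at most $N^{-0.9+o(1)}+O(N^{8}\cdot N^{-9})\to0$. ◇

PROOF OF LEMMA 5. (i) Cell $g$ contributes at most $A_g^+B_g^+-A_g^-B_g^-$ to $S^+-S^-$. The $p$th moments of these contributions sum to $O(\mu\eta)$ for each $p\ge1$.

Its contribution to $S^--Z$ is at most $A_g^-B_g^-$ in absolute value, and vanishes if $g$ is isolated and $B_g^-\le1$. The $p$th absolute moments of these contributions sum to $O(\mu Nh)$.

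The quantities $1$, $\mu\eta$ and $\sqrt{\mu Nh}$ are polynomially smaller than $w$. So (8) gives, uniformly on the grid,
$$S-Z=E(S^--Z)+o_p(w).$$

Let $K_2(x,y)=\bar d(n'hx+m'hy)=1+O(Nh)$. By (6) and the Lipschitz property of $f$,
$$E(S^--Z)(\theta)=n'm'h\{M_{K_2-K_1}(\theta)+O(h)\}.$$
Let $R_N$ be this expectation at $\theta=0$. Since $K_2-K_1=O(Nh)$ and $\mu h\to0$, Lemma 2 yields, uniformly in $|\theta|\le N+1$,
$$|S(\theta)-R_N-Z(\theta)|\le C\mu Nh\,\omega(\theta)+o_p(w).$$
For $|\theta|\le r^{-1/2}\log N$ the right side is $o_p(w)$.

For the other $\theta$ we have $\mu\omega(\theta)\ge c\sqrt\mu\,\log^{3/2}N$. Given the $X$'s, $Z(\theta)$ is Poisson with mean at most $\mu_0\{1-\omega(\theta)/2\}$, by (10). By Bernstein's inequality, w.h.p. it exceeds its mean by at most $C\sqrt{\mu\log N}$ on the whole grid. This proves (i).

(ii) Call cell $g$ *occupied* if $A_g^+\ge1$. Call it *exceptional* if it is occupied and is either not isolated or has $A_g^+\ge2$. The expected number of exceptional cells is $O(N\eta+N^2h)$. So w.h.p. there are at most $N^{0.6}$ of them, and at most $2N$ occupied cells. Condition on such $X$'s, for which Lemma 4 also holds.

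For an interval $\Delta$ of length at most $Lh$, a *defect* at an occupied cell $g$ is any of the following, formed from the large $Y$ sample within $t_g+\Delta$:

- a point, when $g$ is exceptional;
- a point that is not in the small sample;
- a pair of points.

The expected number of defects is at most
$$C\{N^{1.6}h+N^2\eta h+N(Nh)^2\}\le N^{-0.3}.$$

First take $\Delta=(\theta-h,\theta]$. A cell without a defect contributes equally to $S(\theta)$ and $Z(\theta)$. Different cells have defects independently, so at least 40 cells have them with probability at most $N^{-12}$. The grid has $O(N^{11})$ points. Since $N^3h^2\to0$, w.h.p. all cell counts are at most 2 for every $\theta$, and then each cell contributes between 0 and 2 to $S$ and to $Z$. Hence w.h.p. $|S-Z|\le80$ everywhere.

Next take $\Delta=\Delta_b$. If there is no defect, then $S=Z$ on $J_b$. The Mecke equation (Last and Penrose 2018, Theorem 4.4) computes an expected sum over points or pairs of a Poisson process by inserting them and integrating against the intensity. Inserting two points raises $V_b$ by at most 2. Therefore
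$$P(\text{there is a defect and }V_b>v-100\mid X)\le N^{-0.3}p_b(v-102).$$
By Lemma 4(i) the sum over $b$ is at most $N^{-0.3+o(1)}$. This proves (ii).

Finally, by (10), $Z(0)$ is conditionally Poisson with mean $\mu_0+o(\mu/r)$. Since $\mu=o(r^2)$, we get $Z(0)=\mu_0+o_p(r)$, and the last assertion follows. ◇
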